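# Offline Task Assistance Planning: NP-Hard on a Line, with an FPTAS on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In task assistance planning, one robot executes a known path while a second robot moves on a roadmap and assists it for as long as possible. Bloch and Salzman proved this problem NP-hard, using a purpose-built directed roadmap with zero-length edges and a deadline. We strengthen their theorem and show how far such hardness can go. Any connected simple undirected graph with at least $2q$ edges can be given nearly equal edge lengths and $O(q)$ assistance intervals that encode a subset-sum instance with $q$ numbers, without deadlines. The problem is NP-hard even on a line with one interval per vertex. Nevertheless, it has a fully polynomial-time approximation scheme (FPTAS). On any graph with $m$ edges and $N$ intervals we obtain a $1-\varepsilon$ fraction of the optimum in $\tilde O(Nm/\varepsilon)$ arithmetic operations. Restrictions on when vertices may be occupied add a polynomial factor. We also give an FPTAS for the unassisted time. Finally, the exact problem is polynomial for every fixed number of distinct edge lengths, and W[1]-hard in that parameter.

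**Keywords:** Motion and Path Planning · Computational Complexity · Approximation Algorithms

## 1 Introduction

We study *task assistance planning* (TAP), a problem formulated by Bloch and Salzman [4]. A task robot $\mathsf R_{\rm task}$ follows a trajectory that is fixed in advance. An assistance robot $\mathsf R_{\rm assist}$ moves on a roadmap, each vertex of which lists the time intervals during which help can be given from there. The goal is to choose a path for $\mathsf R_{\rm assist}$, and a timing along it, that maximize the assisted time. This is the *Optimal Path and Timing-Profile* (OPTP) problem. Applications include keeping a surgical tool in view of a camera and relaying the transmissions of a rescue vehicle.

For a prescribed path, the best timing can be found in polynomial time [4]. When the path must be chosen as well, the problem is NP-hard [4, Thm. 2]. The known solver uses Branch and Bound. It has an approximate mode, but neither mode comes with a polynomial bound on its running time.

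This leaves two questions. First, the reduction in [4] uses a chain of directed hexagons, edges of length zero, and a vertex that may be occupied only until a deadline. Is the problem easier on simple undirected roadmaps such as lines, trees or grids? Second, how well can it be approximated in polynomial time?

We answer both. We begin (Sec. 4) by showing that some optimal plan is short. This gives an exact polynomial-time algorithm for every fixed number of distinct edge lengths (Thm. 1).

We then show (Sec. 5) that the shape of an undirected roadmap does not help. OPTP is NP-hard on *every* family of connected simple undirected graphs whose large members can be generated efficiently (Thm. 2 and Cor. 1). This holds without deadlines and with edge lengths arbitrarily close to equal, although equal lengths are tractable. On a line, OPTP is NP-hard with one interval per vertex. With many intervals per vertex it is W[1]-hard in the number of vertices (Thm. 3).

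Finally (Sec. 6), we give an FPTAS for all graphs, directed or undirected (Thm. 4). Its plans respect all travel times and deadlines exactly. For fixed $\varepsilon\le1/4$ on sparse graphs, its running time matches the worst-case length of the output path up to logarithmic factors. A second scheme approximates the unassisted time (Thm. 5), which is the stronger guarantee when almost the whole task can be assisted. All results are theoretical, and we report no experiments.

## 2 Related Work

*Task assistance and monitoring.* The closest work is [4]. We take from it the model, the idea of critical times, the pruning of cycles that earn nothing, and the idea of encoding subset sum by trading delay for reward. Daube and Salzman [6] plan for both robots by a nested Branch and Bound whose inner problem is OPTP. Best, Martens and Fitch [3] give a polynomial-time, resolution-complete algorithm for a monitor that observes only while stationary. In contrast, $\mathsf R_{\rm assist}$ also earns reward while moving, and our guarantees refer to the continuous-time optimum on the roadmap. We know of no earlier polynomial-time approximation scheme for OPTP.

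*Routing with time windows.* Orienteering with time windows is NP-hard on undirected paths and polynomial on directed paths [5,14]. There, a vertex pays once, however briefly it is visited. Here reward is proportional to time, so those results do not carry over directly.

*Constrained and time-dependent paths.* Rounding one objective and optimizing the other exactly is the classical route to an FPTAS for knapsack [10] and for restricted shortest paths [9,12]. We follow it, including the search for the right scale. A recent near-linear approximation algorithm for restricted shortest paths appears in [2]. These algorithms take fixed weights, whereas our rewards depend on continuously chosen waiting times. We also use Dijkstra's algorithm for earliest arrival times [8], and one copy of a vertex per valid interval as in safe-interval path planning [13].

## 3 Notation & Problem Definitions

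Let $G=(V,E)$ be a directed graph with edge lengths $\ell(e)\ge0$ and a start vertex $v_0$. An undirected edge stands for two opposite edges of equal length. Time ranges over $[0,T]$; the normalization $T=1$ of [4] is obtained by scaling. Each vertex $v$ has a set $\mathcal I(v)$ of pairwise disjoint closed *assistance intervals*, and we write
$$R(v,t,t')=\sum_{I\in\mathcal I(v)}\big|I\cap[t,t']\big|.$$
Let $n$, $m\ge1$ and $N\ge1$ be the numbers of vertices, edges and assistance intervals. We delete unreachable vertices, so $n\le m+1$.

**Definition 1 (Plan).** A *plan* consists of a path $\langle v_0,\dots,v_k\rangle$, which may repeat vertices, and timestamps $t_0,\dots,t_{k-1}$. Put $\ell_i=\ell(v_i,v_{i+1})$, $\ell_{-1}=\ell_k=0$, $t_{-1}=0$ and $t_k=T$. We require
$$t_i-t_{i-1}\ge(\ell_{i-1}+\ell_i)/2\qquad(0\le i\le k).\tag{1}$$
The $i$-th *visit* is the period $[t_{i-1},t_i]$. The *reward* of the plan is $\sum_{i=0}^kR(v_i,t_{i-1},t_i)$.

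Thus $t_i$ is the time at which the robot passes the middle of the edge $(v_i,v_{i+1})$.

**Problem 1 (OPTP).** Find a plan of maximum reward. We denote this reward by $R^*$.

The model of [4] also allows *valid intervals*. The period $[t_{i-1}+\ell_{i-1}/2,\;t_i-\ell_i/2]$, during which the robot stands at $v_i$, must then lie in one of the disjoint closed valid intervals of $v_i$. We call an instance without this restriction *plain*. All our hardness results concern plain instances.

Our algorithms accept the following form of restriction. Each edge $e$ has a *window* $[\alpha_e,\beta_e]\subseteq[0,T]$ that must contain the timestamp of every traversal of $e$, and the path must end in a given set $Z\subseteq V$. A plain instance has $Z=V$ and all windows equal to $[0,T]$.

Valid intervals reduce to windows. Make one copy of each vertex per valid interval. For each edge $e=(u,v)$, join the copy $(u,[s,f])$ to the copy $(v,[s',f'])$ with the window $[s'-\ell(e)/2,\,f+\ell(e)/2]\cap[0,T]$, unless this is empty. Start at the copy of $v_0$ that is valid at time $0$, and let $Z$ consist of the copies valid at time $T$. The windows then say exactly that each standing period lies in the valid interval of its copy. With at most $b$ valid intervals per vertex, the parameters $n,m,N$ grow to at most $bn,b^2m,bN$.

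We assume that a plan exists; the procedure of Lemma 3 tests this. Inputs are rational. Explicit running times count arithmetic operations, including comparisons and rounding, and all computed numbers have polynomial bit length.

## 4 Solving the OPTP Problem with Few Edge Lengths

A path that fits within the horizon may have exponentially many edges. We first show that short paths suffice, and then restrict the times that need to be considered.

### 4.1 Runs

The *split graph* has node set $V\cup E$. For each edge $e=(u,v)$ it has arcs $(u,e)$ and $(e,v)$ of length $h(u,e)=h(e,v)=\ell(e)/2$. The node $e$ inherits the assistance of its tail, that is, $\mathcal I(e)=\mathcal I(u)$ and $R(e,t,t')=R(u,t,t')$. Each node $v\in V$ gets the window $[\alpha_v,\beta_v]=[0,T]$.

**Definition 2 (Run).** A *run* is a walk $x_0=v_0,x_1,\dots,x_p$ in the split graph with times $0=\tau_{-1}\le\tau_0\le\dots\le\tau_p\le T$ such that
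$$\tau_i\in[\alpha_{x_i},\beta_{x_i}]\quad\text{and}\quad\tau_{i+1}-\tau_i\ge h(x_i,x_{i+1})\qquad(0\le i<p).$$
Its $i$-th *stage* is $[\tau_{i-1},\tau_i]$ and earns $R(x_i,\tau_{i-1},\tau_i)$. The run *ends in* $(x_p,\tau_p)$. It is *complete* if $x_p\in Z$ and $\tau_p=T$.

**Observation 1.** Plans and complete runs can be converted into each other without changing the reward.

Indeed, given a plan, cut each visit but the last into two stages at time $t_i-\ell_i/2$. Given a complete run, take as timestamps the ends of the stages at edge nodes. Adding two consecutive stage constraints gives (1). In other words, waiting at an edge node is carried out at the preceding vertex.

A pair $(i,I)$ *contributes* to a run if $I\in\mathcal I(x_i)$ and $I$ meets stage $i$ in positive length. Put $D=2(n+1)(N+1)$.

**Lemma 1.** Some optimal complete run has fewer than $D$ arcs and at most $2N$ contributing pairs.

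*Proof.* Suppose that a plan has $v_i=v_j$ with $i<j$. Delete the edges between these visits together with their timestamps, leaving one visit $[t_{i-1},t_j]$. Condition (1), the windows and the final vertex are preserved. Only the reward earned during $[t_i,t_{j-1}]$ can change. It does not decrease in either of the following cases:

- One interval of $\mathcal I(v_i)$ meets both visits. It then contains all of $[t_i,t_{j-1}]$.
- No visit strictly between the two earns reward.

Starting from any plan, make such deletions until none applies. Each interval now pays for at most one visit, so at most $N$ visits earn reward. The other visits form at most $N+1$ consecutive blocks, each without a repeated vertex. Hence $k<(n+1)(N+1)$.

There are finitely many paths this short. Each has a compact set of timings on which the reward is continuous, so the optimum is attained. Apply the deletions to an optimal plan and use Obs. 1. ∎

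### 4.2 Critical Times

Let $\lambda_1,\dots,\lambda_d$ be the distinct edge lengths. Let $\mathcal E$ consist of $0$, $T$ and all endpoints of assistance intervals and windows. Define
$$\mathrm{CT}=[0,T]\cap\Big\{c\pm\tfrac12\sum_{j=1}^dk_j\lambda_j\;:\;c\in\mathcal E,\ k_j\in\{0,\dots,D-1\}\Big\}.$$
The next lemma is a version of [4, Thm. 1] in which the set of times does not depend on the path.

**Lemma 2.** Some optimal complete run has all its times in $\mathrm{CT}$.

*Proof.* Fix the walk of the run in Lemma 1. Confine each $\tau_i$ to the smallest closed interval with endpoints in $\mathcal E$ that contains its current value. Together with the constraints $\tau_{i+1}-\tau_i\ge h(x_i,x_{i+1})$, this defines a polytope of complete runs. The reward is affine on it, so some vertex of the polytope is optimal.

At that vertex, group the times into maximal blocks linked by tight constraints $\tau_{i+1}-\tau_i=h(x_i,x_{i+1})$. Every block contains a time in $\mathcal E$, since otherwise it could be shifted slightly in both directions. So each $\tau_i$ differs from an element of $\mathcal E$ by the length of a subwalk, which has fewer than $D$ arcs. ∎

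### 4.3 Algorithm

**Theorem 1.** For every fixed $d$, OPTP with at most $d$ distinct edge lengths can be solved exactly in $O\big(m(m+N)(nN)^d\log(m+N)\big)$ time.

*Proof.* Form a graph whose states are the pairs $(x,t)$ with $t\in\mathrm{CT}$. Join $(x,t)$ to $(x,t')$, where $t'$ is the next critical time. If $t\in[\alpha_x,\beta_x]$, also join $(x,t)$ to $(y,t')$ for each arc $(x,y)$, where $t'$ is the least critical time with $t'\ge t+h(x,y)$, if there is one. A transition from $(x,t)$ to $(y,t')$, including the case $y=x$, costs $t'-t-R(y,t,t')\ge0$.

Every path from $(v_0,0)$ to $Z\times\{T\}$ describes a complete run and costs $T$ minus its reward. The run of Lemma 2 is described by such a path, so Dijkstra's algorithm finds an optimum. The graph has size $O(m|\mathrm{CT}|)$, where $|\mathrm{CT}|\le2|\mathcal E|D^d$. Each value of $R$ takes logarithmic time using prefix sums and binary search. ∎

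## 5 Hardness of the OPTP Problem

By Thm. 1, a hard instance needs many different edge lengths. We show that on connected undirected graphs it needs nothing else.

An instance of the NP-complete subset-sum problem (SSP) [11] consists of positive integers $a_1,\dots,a_q$ with sum $A$, and an integer target $0\le K\le A$. Writing $a(S)=\sum_{i\in S}a_i$, it asks whether $a(S)=K$ for some $S\subseteq\{1,\dots,q\}$.

**Theorem 2.** Suppose we are given an SSP instance with $q$ numbers, a rational $\eta>0$, and a connected simple undirected graph with at least $2q$ edges and a start vertex. In polynomial time one can construct a plain OPTP instance on this graph and a number $R_0$ such that:

1. all edge lengths are positive and within a factor $1+\eta$ of each other;
2. there are at most $7q$ assistance intervals;
3. $R^*\ge R_0$ if and only if the SSP instance has a solution.

Together with Thm. 1, this gives the following.

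**Corollary 1.** Let $\mathcal F$ be a family of connected simple undirected graphs, and let lengths and intervals be part of the input. If $\mathcal F$ is finite, OPTP on $\mathcal F$ is polynomial. If a member with at least $q$ edges can be generated in time polynomial in $q$ for every $q$, then plain OPTP on $\mathcal F$ is NP-hard.

The second case includes paths, cycles, stars, grids and complete graphs. For a *line*, meaning an undirected path graph, we can say more.

**Theorem 3.** Plain OPTP on a line is (i) NP-hard when every vertex has at most one interval, and (ii) W[1]-hard parameterized by the number of vertices when vertices may have many intervals.

By (ii), the exponent in Thm. 1 cannot be made independent of $d$, in the sense of a running time $f(d)\cdot\mathrm{poly}$, unless $\mathrm{FPT}=\mathrm W[1]$.

*Proof idea.* Every edge gets a large common length plus a small excess, so motion proceeds in almost synchronous steps. Short intervals serve as checkpoints. They force the robot to move at every step and leave it one binary choice for each number $a_i$. The robot cannot turn around inside an edge, so it can never recover the excess it has traversed.

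Choosing $a_i$ earns a bonus of $a_i$ and causes a delay of $2a_i$. The last interval is placed so that only delay beyond $2K$ loses reward. Up to a constant, a set $S$ therefore earns
$$a(S)-2\max\{0,a(S)-K\}=K-|a(S)-K|.$$
The full proofs are in Appendix A.

## 6 Approximating the OPTP Problem

The reduction above shows that small delays matter, so we keep times exact and round only rewards. Two facts make this work. At a node of the split graph, an earlier run with no less reward is at least as good, because it can wait. Moreover, by Lemma 1 an optimal run suffers rounding in at most $2N$ stages, however many edges it has.

### 6.1 Upper Bound

To choose the rounding unit we need a rough estimate of $R^*$. Let $\rho$ be the largest reward earned by a single stage of any complete run.

**Lemma 3.** We have $\rho\le R^*\le2N\rho$. In $O((m+N)\log(m+N))$ time one can compute $\rho$ and some plan, or report that no plan exists.

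The computation uses one forward and one backward Dijkstra pass (Appendix B).

### 6.2 Algorithm

Alg. 1 takes a reward unit $\delta>0$ and a number of levels $\kappa$. A *label* is a pair $(x,j)$ with $0\le j\le\kappa$. Its value $\theta(x,j)$ is the earliest time found so far at which a run ends at $x$ with a certified reward of $j\delta$. To *offer* a time to a label means to store that time, with a predecessor pointer, if it is smaller than the current value.

```
Algorithm 1: Sweep(δ, κ)
 1  θ(x,j) ← ∞ for all labels;  θ(v0,0) ← 0
 2  for j = 0, ..., κ do
 3     while some unprocessed label (x,j) has θ(x,j) < ∞ do
 4        pick one with least t := θ(x,j) and mark it processed
 5        if j < κ and R(x,t,T) ≥ δ then                      // wait
 6           offer to (x,j+1) the least t' with R(x,t,t') = δ
 7        τ ← max{t, α_x}
 8        for each arc (x,y) do                               // travel
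 9           t' ← τ + h(x,y)
10           if τ ≤ β_x and t' ≤ T then
11              offer t' to (y, min{κ, j + ⌊R(y,τ,t')/δ⌋})
12  return the largest j with θ(v,j) < ∞ for some v ∈ Z,
       and the run of that label, prolonged to time T
```

**Lemma 4.** Suppose $\kappa\delta\ge R^*$. Then Alg. 1 returns a level $j$ with $j\delta\ge R^*-4N\delta$ and a complete run of reward at least $j\delta$. Given sorted intervals and their prefix sums, it takes $O(\kappa m\log(m+N))$ time.

The proof (Appendix B) follows an optimal run and loses at most two levels in each stage that earns reward.

**Theorem 4.** For every OPTP instance, with or without windows, and every $\varepsilon\in(0,1)$, a plan of reward at least $(1-\varepsilon)R^*$ can be computed deterministically in time
$$O\big(Nm\,(\varepsilon^{-1}+\log N)\log(m+N)\big).$$

*Proof.* Compute $\rho$. If $\rho=0$, every plan is optimal. Otherwise set $U=2N\rho\ge R^*$, and run Alg. 1 with $\kappa=16N$ and $\delta=U/\kappa$.

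If the returned level satisfies $j<4N$, then Lemma 4 gives $R^*<8N\delta=U/2$. We then halve $U$ and repeat. Since $U\ge R^*\ge\rho$ throughout, there are at most $\log_2(2N)$ halvings. Once $j\ge4N$, we know that $U/4\le R^*\le U$.

Now run Alg. 1 with $\kappa=\lceil16N/\varepsilon\rceil$ and $\delta=U/\kappa$. It loses at most $4N\delta\le\varepsilon U/4\le\varepsilon R^*$. Obs. 1 turns the run into a plan. ∎

For integer data, $2R^*$ is an integer by Lemma 2. Taking $\varepsilon<1/(2T)$ therefore determines $R^*$ exactly, in pseudo-polynomial time.

*The factor $Nm$ is needed to list the path.* Take a line with $m$ unit edges, an even $N$, and $T=2Nm$. For $0\le i<N$, place the interval $[2im,2im+1]$ at the starting end if $i$ is even and at the other end if $i$ is odd. Then $R^*=N$. A plan of reward at least $3N/4$ earns from both intervals in at least $N/4$ of the pairs $(0,1),(2,3),\dots$. Its path thus has at least $Nm/4$ edges.

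### 6.3 Unassisted Time

If $R^*=0.999\,T$, a plan within one percent of the optimum may leave $\mathsf R_{\rm task}$ unassisted ten times longer than necessary. This quantity can be controlled as well.

**Theorem 5.** For every OPTP instance, with or without windows, and every $\varepsilon\in(0,1)$, a plan with unassisted time at most $(1+\varepsilon)(T-R^*)$ can be computed in time polynomial in the input length and $1/\varepsilon$.

Here we round the gaps between assisted periods instead of the rewards (Appendix C). The better of the plans from Thms. 4 and 5 has reward at least $R^*-\varepsilon\min\{R^*,T-R^*\}$. In particular, a plan that assists the entire task is found in polynomial time whenever one exists.

## 7 Future Work

Cor. 1 treats undirected graphs, and a similar classification for directed graphs is open. The output bound after Thm. 4 does not apply to dense graphs or to estimating $R^*$ alone, where faster schemes may exist. Finally, Lemma 4 brackets $R^*$ between $j\delta$ and $(j+4N)\delta$. It would be useful to test these bounds inside the Branch and Bound solvers of [4,6].

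## References

1. Abboud, A., Lewi, K., Williams, R.: Losing weight by gaining edges. In: ESA (2014)
2. Ashvinkumar, V.: A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337 (2026)
3. Best, G., Martens, W., Fitch, R.: Path planning with spatiotemporal optimal stopping for stochastic mission monitoring. IEEE Trans. Robotics 33(3), 629–646 (2017)
4. Bloch, E., Salzman, O.: Offline task assistance planning on a graph: Theoretic and algorithmic foundations. arXiv:2409.06373 (2024)
5. Buchin, K., Hagedoorn, M., Li, G., Rehs, C.: Orienteering (with time windows) on restricted graph classes. arXiv:2410.12401 (2024)
6. Daube, O., Salzman, O.: Joint task assistance planning via nested branch and bound (extended version). arXiv:2602.13932 (2026)
7. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor. Comput. Sci. 141 (1995)
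8. Dreyfus, S.E.: An appraisal of some shortest-path algorithms. Oper. Res. 17 (1969)
9. Hassin, R.: Approximation schemes for the restricted shortest path problem. Math. Oper. Res. 17 (1992)
10. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22 (1975)
11. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations (1972)
12. Lorenz, D.H., Raz, D.: A simple efficient approximation scheme for the restricted shortest path problem. Oper. Res. Lett. 28 (2001)
13. Phillips, M., Likhachev, M.: SIPP: Safe interval path planning for dynamic environments. In: ICRA (2011)
14. Tsitsiklis, J.N.: Special cases of traveling salesman and repairman problems with time windows. Networks 22 (1992)

## A OPTP Hardness: Proofs of Thms. 2 and 3

All three reductions use one lemma, which turns a discrete pattern into a continuous-time instance.

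Fix an SSP instance, a simple undirected graph with start vertex $v_0$, and an integer $J\ge2$. A *track* is a sequence $\langle w_0=v_0,w_1,\dots,w_J\rangle$ in which consecutive vertices are equal or adjacent. A *checkpoint* is a pair $(v,j)$ with $1\le j\le J$. A track *hits* it if $w_j=v$.

**Definition 3 (Template).** A *template* consists of a set of checkpoints, an integer *excess* $\xi(e)\ge0$ for each edge, and a track $w^S$ for each $S\subseteq\{1,\dots,q\}$. Each $w^S$ must traverse an edge at every step, and the following must hold.

- **P1.** All $w^S$ hit the same number $M$ of checkpoints, and every other track hits fewer.
- **P2.** The total excess along $w^S$ is $Y+2a(S)$, where $Y$ does not depend on $S$.
- **P3.** There are distinct checkpoints $c_1,\dots,c_q$ such that $w^S$ hits $c_i$ if and only if $i\in S$.
- **P4.** All $w^S$ end by traversing the same edge $e^*$ to the same vertex $v^*$, and $(v^*,J)$ is the unique checkpoint at step $J$.

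Given a template, put $W=Y+2A+\max_e\xi(e)+1$ and choose any $L\ge4W$. Set
$$\ell(e)=L+\xi(e),\qquad T=JL+W,\qquad F=\ell(e^*)/2-Y-2K.$$
Each checkpoint gives its vertex one assistance interval, built from the following parts.

- The checkpoint $(v,j)$ has the *core* $[jL,jL+W]$.
- The interval of $c_i$ is extended to the right by a *bonus* of length $a_i$.
- The interval of $(v^*,J)$ is extended to the left by a *lead-in* of length $F$.

The choice of $W$ and $L$ gives
$$W+A<L/2,\qquad F>2(A-K)\ge0,\qquad JL-F>(J-1)L+W+A.\tag{2}$$
Thus intervals of different steps are disjoint. No $c_i$ is at step $J$, so all intervals lie in $[0,T]$.

**Lemma 5.** This plain instance has $R^*=MW+F+K-\min_S|a(S)-K|$.

*Proof.* Say that a plan is *at* $v_i$ during $[t_{i-1},t_i)$. By (1), its first timestamp is at least $L/2$, and consecutive timestamps are at least $L$ apart. Hence
$$t_j\ge jL+L/2>jL+W+A\qquad(0\le j<k).\tag{3}$$

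Say that a plan *follows* $w^S$ if its path begins with $w^S$ and $t_{j-1}\le jL+W$ for $1\le j\le J$. We first bound what such a plan earns outside the cores.

By (3), it is at $w^S_j$ throughout $[jL+W,jL+W+A]$ for $1\le j<J$. By P3, it earns exactly $a(S)$ from the bonuses.

By (2), its visits $0,\dots,J-2$ end before the lead-in begins, and $v_{J-1}\ne v^*$. Summing (1) and using P2 gives
$$t_{J-1}\ge JL+Y+2a(S)-\ell(e^*)/2=JL-F+2(a(S)-K).\tag{4}$$
So the lead-in yields at most $F-2\max\{0,a(S)-K\}$, a positive number by (2). Bonuses and lead-in together yield at most
$$F+K-|a(S)-K|.\tag{5}$$

*Lower bound.* Traverse $w^S$ without waiting and then stay at $v^*$. The robot reaches $w^S_j$ by time $jL+Y+2A<jL+W$. So this is a plan, and $t_{j-1}<jL$ for $1\le j\le J$. It follows $w^S$, and by (3) it earns $M$ cores in full. Moreover, (4) is tight, so (5) is attained. Its reward is $MW+F+K-|a(S)-K|$.

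*Upper bound.* Consider any plan. For $\phi\in[0,W)$ and $0\le j\le J$, let $u_j(\phi)$ be the vertex it is at at time $jL+\phi$. There is no timestamp in $[0,\phi]$, and at most one in each period $((j-1)L+\phi,\,jL+\phi]$. Hence $u(\phi)$ is a track. The reward from the cores equals
$$\int_0^W\#\{\text{checkpoints hit by }u(\phi)\}\,d\phi\ \le\ MW.$$

If no $u(\phi)$ is one of the tracks $w^S$, then by P1 the total reward is at most $(M-1)W+A+F$. This is less than $MW+F$, the value obtained above for $S=\emptyset$.

Otherwise $u(\phi)=w^S$ for some $\phi$ and $S$. Consecutive vertices of $w^S$ differ, so each of the $J$ periods contains exactly one timestamp. The plan therefore follows $w^S$, and (5) bounds its reward by $MW+F+K-|a(S)-K|$. ∎

With $R_0=MW+F+K$, we have $R^*\ge R_0$ exactly when the SSP instance has a solution. It remains to construct templates.

**Proof of Thm. 2.** Grow a connected subgraph $G_0$ from $v_0$ until it has exactly $2q$ edges. Its line graph, in which two edges are adjacent when they share an endpoint, is connected. Properly two-color a spanning tree of the line graph. One color class contains $q$ distinct edges $e_1,\dots,e_q$, and each $e_i$ shares an endpoint $u_i$ with an edge $e_i'$ of the other class. Put $\xi(e_i)=a_i$, and give every other edge of the input graph excess zero.

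Take the closed depth-first walk from $v_0$ around a spanning tree of $G_0$. It has at most $4q$ steps. To form $w^S$, insert for each $i$ a two-step round trip at the first occurrence of $u_i$. The trip uses $e_i$ if $i\in S$ and $e_i'$ otherwise. Trips at the same vertex are made in order of $i$.

All $w^S$ have the same number $J\le6q$ of steps. They agree except at the $q$ turning points of the trips. At each turning point there are two different vertices, since the graph is simple. Let the checkpoints be all pairs $(w^S_j,j)$ with $j\ge1$. There are $J+q\le7q$ of them.

A track hits at most one checkpoint per step, and it hits $J$ exactly when it is some $w^S$. This is P1. Property P2 holds with $Y$ the excess of the depth-first walk. For P3, let $c_i$ be the turning point of the trip along $e_i$. No trip is inserted after the last edge of the depth-first walk, which gives P4.

Finally, take $L=\max\{4W,\lceil W/\eta\rceil\}$. All lengths then lie in $[L,(1+\eta)L]$, and Lemma 5 completes the proof. ∎

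**Proof of Thm. 3(i).** Use the line $p_0,\dots,p_{5q}$, starting at $p_0$, with $J=7q$. For the number $a_i$, write $u_r=p_{5(i-1)+r}$ and count steps from $7(i-1)$. In these local coordinates, introduce the checkpoints
$$(u_2,2),\quad(u_1,3),\quad(u_4,4),\quad(u_3,5),\quad(u_5,7).$$
Every vertex has at most one checkpoint. Give the edge $u_1u_2$ excess $a_i$ and the other four edges excess zero.

No track hits both $(u_1,3)$ and $(u_4,4)$, so a track hits at most $4q$ checkpoints. If it hits $4q$, then in every group it hits one of these two and the remaining three. In particular, it is at $u_0$ at local step $0$. The distances between the checkpoints it hits equal the differences of their steps. Its seven steps must therefore be one of
$$\langle u_0,u_1,u_2,u_1,u_2,u_3,u_4,u_5\rangle,\qquad\langle u_0,u_1,u_2,u_3,u_4,u_3,u_4,u_5\rangle.$$
Both hit four checkpoints, and their excesses are $3a_i$ and $a_i$. Let $w^S$ use the first when $i\in S$ and the second otherwise. Then P1–P4 hold with $M=4q$, $Y=A$ and $c_i=(u_1,3)$. Apply Lemma 5. ∎

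**Proof of Thm. 3(ii).** We reduce from deciding whether a simple graph on $\{1,\dots,\nu\}$ has a clique of size $k\ge2$. This is W[1]-hard in $k$ [7].

We first encode it as subset sum with few digits, a standard device (cf. [1,7]). Use one digit for each $i\in\{1,\dots,k\}$, one for each unordered pair $\{i,j\}$, and one for each ordered pair $(i,j)$, where $i\ne j$. There are $r=O(k^2)$ digits. Create the following numbers, whose unspecified digits are zero.

- For each $i$ and each vertex $u$: digit $i$ is $1$, and every digit $(i,j)$ is $u$.
- For each $i<j$ and each ordered pair $(u,v)$ of adjacent vertices: digit $\{i,j\}$ is $1$, digit $(i,j)$ is $\nu-u$, and digit $(j,i)$ is $\nu-v$.

The target has $\nu$ in the digits of ordered pairs and $1$ in all others. If there are $q$ numbers, use base $B=q\nu+1$, so that no carries occur. A solution then selects one vertex for each $i$ and a matching edge for each pair, which is exactly a $k$-clique. If the target exceeds the sum of all numbers, output a fixed negative instance.

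Write the numbers as $a_i=\sum_{g=1}^ra_{ig}B^{g-1}$. Use the line $p_{-r-2},\dots,p_{r+2}$, starting at $p_0$. For $1\le g\le r$, the edges $p_{g+1}p_{g+2}$ and $p_{-g-1}p_{-g-2}$ have excess $B^{g-1}$. The four middle edges have excess zero. For each $i$, fix two tours.

- The *right tour* goes from $p_0$ to $p_{r+2}$ and back, with $a_{ig}$ extra round trips on $p_{g+1}p_{g+2}$ for each $g$.
- The *left tour* goes from $p_0$ to $p_{-r-2}$ and back, with $\sum_ga_{ig}$ extra round trips on $p_{-1}p_{-2}$.

The two tours have equally many steps and meet $p_0$ only at their ends. The right tour has $2a_i$ more excess than the left.

For $i=1,\dots,q$, let $w^S$ take the right tour if $i\in S$ and the left tour otherwise. Let it finish with a step to $p_1$. The checkpoints are all pairs $(w^S_j,j)$ with $j\ge1$.

A track that hits a checkpoint at every step cannot switch tours midway, because vertices on opposite sides of $p_0$ are not adjacent. This gives P1. Properties P2 and P4 hold by construction. For P3, let $c_i$ be the first checkpoint of the $i$-th right tour.

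Lemma 5 now gives an equivalent instance with $2r+5=O(k^2)$ vertices and $O(qrB)$ intervals. It is constructed in polynomial time. ∎

## B Approximating the Reward: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Clearly $\rho\le R^*$. By Lemma 1, some optimal run earns reward in at most $2N$ stages, so $R^*\le2N\rho$.

Let $\mathrm{early}(x)$ be the least time $t$ in the window of $x$ such that some run ends in $(x,t)$. Let $\mathrm{late}(x)$ be the greatest time at which a stage at $x$ can end and still be followed by a valid completion. We have $\mathrm{early}(v_0)=0$ and $\mathrm{late}(v)=T$ for $v\in Z$. An arc $(x,y)$ gives the candidates
$$\max\{\mathrm{early}(x)+h(x,y),\,\alpha_y\}\quad\text{and}\quad\min\{\mathrm{late}(y)-h(x,y),\,\beta_x\}$$
for $\mathrm{early}(y)$ and $\mathrm{late}(x)$, respectively. A candidate outside the node's window is discarded. Both updates are monotone. The first never decreases time and the second never increases it. Two Dijkstra passes therefore compute all values. A plan exists exactly when the forward pass reaches $Z$, and this pass supplies one.

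If $\mathrm{early}(x)+h(x,y)\le\mathrm{late}(y)$, then $[\mathrm{early}(x),\mathrm{late}(y)]$ is a stage at $y$ of some complete run. Likewise, $[0,\mathrm{late}(v_0)]$ is such a stage at $v_0$. Every stage of every complete run is contained in one of these $O(m)$ stages at the same node. Hence $\rho$ is the largest of their rewards. ∎

**Proof of Lemma 4.** An offer never has a smaller level or an earlier time than the label that makes it. So each label is processed at most once, with its final value. Each level makes $O(m)$ offers, each costing $O(\log(m+N))$ with a heap and prefix sums. This proves the time bound.

By induction over the offers, every finite label $(x,j)$ has a run that ends in $(x,\theta(x,j))$ with reward at least $j\delta$. The predecessor pointers recover this run.

It remains to bound the returned level. Using the final values, let
$$\Phi_x(t)=\max\{j:\theta(x,j)\le t\},$$
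with $\max\emptyset=-\infty$. This function is nondecreasing. Suppose that $0\le j=\Phi_x(t)<\kappa$ and $R(x,t,t')\ge\delta$. The waiting offer from $(x,j)$ then has time at most $t'$, so $\Phi_x(t')\ge j+1$. Cutting a period into pieces of reward $\delta$ gives
$$\Phi_x(t')\ge\min\{\kappa,\ \Phi_x(t)+\lfloor R(x,t,t')/\delta\rfloor\}\qquad(t\le t'\le T).\tag{6}$$

Take the optimal run of Lemma 1. Let $r_i$ be the reward of stage $i$, and put $g_i=\max\{0,r_i/\delta-2\}$. We claim that
$$\Phi_{x_i}(\tau_i)\ge\min\{\kappa,\ g_0+\dots+g_i\}.$$
For $i=0$ this follows from (6) and $\Phi_{v_0}(0)\ge0$.

For $i\ge1$, write $x=x_{i-1}$, $y=x_i$ and $j=\Phi_x(\tau_{i-1})$. Line 7 computes $\tau=\max\{\theta(x,j),\alpha_x\}$, and $\tau\le\tau_{i-1}\le\beta_x$. Hence $t'=\tau+h(x,y)\le\tau_i\le T$, and the offer in Line 11 is made. Applying (6) at $y$ from $t'$ to $\tau_i$ gives
$$\Phi_y(\tau_i)\ge\min\Big\{\kappa,\ j+\lfloor R(y,\tau,t')/\delta\rfloor+\lfloor R(y,t',\tau_i)/\delta\rfloor\Big\}.$$
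The two rewards are nonnegative and sum to $R(y,\tau,\tau_i)\ge r_i$. The two floors thus sum to at least $g_i$, which proves the claim.

At most $2N$ of the $r_i$ are positive, so $\sum_ig_i\ge R^*/\delta-4N$. Since $\kappa\ge R^*/\delta$ and $x_p\in Z$, the returned level is at least $R^*/\delta-4N$. ∎

## C Approximating the Unassisted Time: Proof of Thm. 5

Let $\Gamma=T-R^*$. We describe a procedure with parameters $\delta>0$ and $\kappa$, which we choose at the end.

**Earliest arrivals.** Let $\sigma_{xz}(\tau)$ be the earliest time in the window of $z$ at which a continuation from $(x,\tau)$ can end at $z$, or $\infty$ if there is none. This function is nondecreasing and is at least $\tau$. It can be evaluated by the forward pass of Lemma 3. Along a fixed walk $Q$ from $x$ to $z$, possibly with no arcs, the earliest such time is
$$\max\Big\{\tau+h_Q(x),\ \max_{x'\in Q}\big(\alpha_{x'}+h_Q(x')\big)\Big\},\tag{7}$$
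where $h_Q(x')$ is the length of $Q$ from $x'$ onward. Simple walks suffice, since cycles can be replaced by waiting. The times $\tau$ for which $Q$ is usable form a closed initial segment of $[0,T]$, possibly empty.

**Labels.** Give the node $v_0$ a dummy interval $[0,0]$, and give each node in $Z$ a dummy interval $[T,T]$. These are kept separate from the real intervals. A label is now a triple $(x,I,j)$, where $I=[s,f]$ is an interval of $x$ and $0\le j\le\kappa$. A time $\theta\in[s,T]$ is *attainable* for this label if some run

- ends in $(x,\theta)$,
- starts its last stage no later than $f$, and
- is unassisted for at most $j\delta$ during $[0,\min\{\theta,f\}]$.

If $\theta$ is attainable, so is every $\tau\in[\theta,T]$. Indeed, when the last stage is prolonged, the added period $[\min\{\theta,f\},\min\{\tau,f\}]$ lies in $I$.

Start with time $0$ at $(v_0,[0,0],0)$. A label $(x,[s,f],j)$ with time $\theta$ makes the following offers to labels of level at most $\kappa$.

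- *Stay.* For each interval $I'=[s',f']$ of $x$ with $s'\ge f$, offer $\max\{\theta,s'\}$ to $(x,I',j+\lceil(s'-f)/\delta\rceil)$.
- *Go.* For each arc $(z,y)$, each interval $I'=[s',f']$ of $y$ and each integer $0\le g\le\kappa-j$, find the least $\tau\in[\theta,T]$ for which $\sigma=\sigma_{xz}(\tau)$ satisfies
$$\sigma\le\min\{f',\,T-h(z,y)\},\qquad\max\{\sigma,s'\}-\min\{\tau,f\}\le g\delta.\tag{8}$$
If it exists, offer $\max\{s',\sigma+h(z,y)\}$ to $(y,I',j+g)$.

Every offered time is attainable. A stay prolongs the last stage and counts all of $[f,s']$ as unassisted. A go continues from $(x,\tau)$, starts a stage at $y$ at time $\sigma$, and counts all of $[\min\{\tau,f\},\max\{\sigma,s'\}]$ as unassisted. In both cases, the rest of the period that the new label accounts for lies in $I'$ and in the last stage.

No offered time is smaller than $\theta$. We can therefore process the labels once each, in order of time, as in Dijkstra's algorithm. We return the run of a finite label $(v,[T,T],j)$ with $v\in Z$ and least $j$, if there is one. This run is complete and is unassisted for at most $j\delta$.

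**Finding the least $\tau$.** Condition (8) bounds $\sigma$ only from above. By (7), its solutions form a finite union of closed sets, one for each simple walk. So if there is a solution, there is a least one, $\tau$. We show that it is one of
$$\theta,\qquad s'-g\delta,\qquad\sigma_{x'z}(\alpha_{x'})-g\delta\quad(x'\text{ a node}).$$
These $O(m)$ candidates can be tested in polynomial time.

Suppose that $\tau>\max\{\theta,s'-g\delta\}$. Every slightly smaller $\tau'$ meets all requirements of (8) except possibly $\sigma_{xz}(\tau')\le\tau'+g\delta$. By minimality, this requirement fails.

Let $Q$ attain $\sigma_{xz}(\tau)$. Then $h_Q(x)\le g\delta$, and $Q$ is usable from $\tau'$. The second term of (7) must therefore exceed $\tau'+g\delta$. Letting $\tau'\to\tau$, we obtain a node $x'\in Q$ with
$$\alpha_{x'}+h_Q(x')\ \ge\ \tau+g\delta\ \ge\ \sigma_{xz}(\tau)\ \ge\ \alpha_{x'}+h_Q(x').$$
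Equality holds throughout. So the fastest continuation along $Q$ ends its stage at $x'$ exactly at time $\alpha_{x'}$. Its remainder is a fastest continuation from $(x',\alpha_{x'})$. Hence $\tau+g\delta=\sigma_{x'z}(\alpha_{x'})$, as claimed.

**Quality.** List the contributing pairs of the run in Lemma 1 in order of time. Put $(0,[0,0])$ first and $(p,[T,T])$ last. The pair $(i,[s,f])$ covers the period $[\max\{\tau_{i-1},s\},\min\{\tau_i,f\}]$. There are at most $2N+1$ gaps between consecutive covered periods, and their lengths sum to $\Gamma$.

Assume $\kappa\ge\Gamma/\delta+2N+1$. We claim that for each listed pair $(i,I)$, the label $(x_i,I,j)$ has final time at most $\tau_i$. Here $j$ is the sum of $\lceil\gamma/\delta\rceil$ over the lengths $\gamma$ of the preceding gaps.

The claim holds for the first pair. Suppose it holds for $(i,[s,f])$, and let $(i',[s',f'])$ be the next pair, after a gap of length $\gamma$. Note that $\tau_{i'-1}\le f'$ and $s'\le\tau_{i'}$.

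- If $i'=i$, then $\gamma=s'-f$, and a stay offers a time at most $\tau_i$.
- If $i'>i$, take $z=x_{i'-1}$, $y=x_{i'}$ and $g=\lceil\gamma/\delta\rceil$. The optimal run shows that $\sigma_{x_iz}(\tau_i)\le\tau_{i'-1}$, so $\tau_i$ satisfies (8). By monotonicity, the least solution also has $\sigma\le\tau_{i'-1}$. The go thus offers a time at most $\tau_{i'}$.

This proves the claim. The returned run is therefore unassisted for at most $\Gamma+(2N+1)\delta$. If $\Gamma=0$, all gaps vanish and the returned run is optimal.

**Choosing the parameters.** Scale the input so that all half-lengths and all elements of $\mathcal E$ are integers. By Lemma 2, $\Gamma$ is an integer in $[0,T]$. For each $\Lambda=1,2,4,\dots,2^{\lceil\log_2T\rceil}$, run the procedure with
$$\delta=\frac{\varepsilon\Lambda}{4N+2},\qquad\kappa=\big\lceil(2N+1)(1+2/\varepsilon)\big\rceil,$$
and keep the best result. The assumption on $\kappa$ holds whenever $\Gamma\le\Lambda$.

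If $\Gamma=0$, every call returns an optimum. Otherwise some $\Lambda$ satisfies $\Lambda/2<\Gamma\le\Lambda$, and that call gives unassisted time at most $\Gamma+\varepsilon\Lambda/2\le(1+\varepsilon)\Gamma$. The numbers of calls, labels and offers are polynomial in the input length and $1/\varepsilon$, and so is the cost of each offer. ∎
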